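\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=28mm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\sD}{\text{\normalfont\scshape d}}
\newcommand{\sW}{\text{\normalfont\scshape w}}
\newcommand{\sB}{\text{\normalfont\scshape b}}
\newcommand{\head}[1]{\mathit{head}(#1)}
\newcommand{\body}[1]{\mathit{body}(#1)}
\newcommand{\pbody}[1]{\mathit{body}^{+}(#1)}
\newcommand{\nbody}[1]{\mathit{body}^{-}(#1)}
\newcommand{\naf}{\mathit{not}\;}
\newcommand{\Lit}{\mathcal{L}}
\newcommand{\Cl}{\mathit{Cl}}
\newcommand{\AS}{\mathcal{AS}}
\newcommand{\ok}{\mathsf{ok}}
\newcommand{\ap}{\mathsf{ap}}
\newcommand{\bl}{\mathsf{bl}}
\newcommand{\rdy}{\mathsf{rdy}}

\title{A short uniform proof of the Schaub--Wang\\
characterizations of preferred answer sets}
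\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schaub and Wang characterized three kinds of preferred answer sets by
fixpoints, by order preservation and by compilation, and showed that the three
kinds form a chain. We give a short, self-contained proof in their setting:
finite programs, static preferences and consistent answer sets. It rests on an
operator that lets a rule fire once the higher-ranked rules are applicable,
blocked or exempt, whether or not they have fired. Each characterization says
that the least fixpoint of this operator is the candidate set. As in the
original, the candidate is assumed to be an answer set in the case of Brewka
and Eiter's strategy. Three arguments, each common to all strategies, yield
the equivalences, and the chain follows by comparing the operators.
\end{abstract}

\section{Introduction}\label{sec:intro}

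A priority order on the rules of a logic program can be used to select among
its answer sets. Three well-known selections are due to \citet{dst00a},
\citet{wzl00} and \citet{be99}. We refer to them by the letters $\sD$, $\sW$
and $\sB$. The main result of \citet{sw03} describes each of them in three
equivalent ways: by a fixpoint equation, by an enumeration of the generating
rules, and by a translation into a program without priorities. It also shows
that $\sD$-preferred answer sets are $\sW$-preferred, and $\sW$-preferred ones
are $\sB$-preferred. These are Theorems~14, 16, 19 and~23 of their paper. They
concern finite programs with a fixed strict partial order and a consistent
candidate set, which for $\sB$ must be an answer set.

The original proof takes the strategies one at a time and converts the
characterizations into one another. Much of its length is spent on matching
the stages of two constructions. It also imports results from
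\citep{be99,dst03}.

We avoid matching stages by weakening the condition under which a rule fires.
Schaub and Wang's operators make a rule wait for the conclusions of applicable
higher-ranked rules. Ours is content with their applicability. This changes
the stages but not the limit: by transitivity, those higher-ranked rules are
allowed to fire as well. The new operator needs no record of the rules already
used, and the strategies enter only through a table with three rows. Apart
from Tarski's fixpoint theorem, no earlier result is used.

Section~\ref{sec:defs} fixes notation. Section~\ref{sec:fp} introduces the
operator and relates it to those of Schaub and Wang. Section~\ref{sec:other}
treats the remaining characterizations and ends with the full statement,
Theorem~\ref{thm:main}. Two definitions there need a comment: we correct a
slip in the definition of $\sB$-preference, and we write out the translation
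for $\sB$, which Schaub and Wang only cite. All proofs are in
Section~\ref{sec:proofs}.

\section{Definitions and notation}\label{sec:defs}

Let $\Lit$ be the set of literals $A$, $\neg A$ over some set of atoms. A set
of literals is \emph{consistent} if it contains no pair $A,\neg A$. A
\emph{program} $\Pi$ is a finite set of rules $r$ of the form
\[
L_0\leftarrow L_1,\dots,L_m,\naf L_{m+1},\dots,\naf L_n\qquad(L_i\in\Lit).
\]
We write $\head r=L_0$, $\pbody r=\{L_1,\dots,L_m\}$ and
$\nbody r=\{L_{m+1},\dots,L_n\}$. The whole right-hand side is $\body r$, and
$\head R$ is the set of heads of a set $R$ of rules. A rule $r$ is
\emph{active} wrt $(S,S')$ if $\pbody r\subseteq S$ and
$\nbody r\cap S'=\emptyset$.

The \emph{reduct} $\Pi^X$ consists of the rules $\head r\leftarrow\pbody r$
with $r\in\Pi$ and $\nbody r\cap X=\emptyset$. For a program $P$ without
$\mathit{not}$, let $\Cl(P)$ be the least set of literals closed under its
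rules. An \emph{answer set} of $\Pi$ is a consistent set $X$ with
$X=\Cl(\Pi^X)$ \citep{gl91}; like Schaub and Wang, we leave the inconsistent
answer set aside. The \emph{generating rules} of $X$ are those active wrt
$(X,X)$, and we denote their set by $\Gamma$. If $X$ is an answer set, then
$\head\Gamma=X$.

An \emph{ordered program} is a pair $(\Pi,<)$, where $<$ is a strict partial
order on $\Pi$. Here $r<s$, or $s>r$, gives $s$ the higher priority. We often
use that a monotone operator $G$ on the subsets of a set has a least fixpoint,
which is contained in every $S$ with $G(S)\subseteq S$ \citep{tarski55}.

\paragraph{Standing assumptions.}
From now on, $(\Pi,<)$ is an ordered program, $\sigma\in\{\sD,\sW,\sB\}$, and
$X\subseteq\Lit$ is consistent. If $\sigma=\sB$, then $X$ is moreover an
answer set of $\Pi$. We call a rule $r$ \emph{filtered} if $\head r\in X$ and
$\nbody r\cap X\neq\emptyset$. Deleting the filtered rules gives the ordered
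program $\mathcal E_X(\Pi,<)$.

\section{Preferred fixpoints}\label{sec:fp}

We first recall the operators of \citet{sw03}.

\begin{definition}\label{def:T}
For a consistent set $S$ of literals, $\mathcal T^{\sW}(S)$ consists of the
heads of all $r\in\Pi$ such that
\begin{enumerate}
\item[I.] $r$ is active wrt $(S,X)$, and
\item[II.] every $s>r$ that is active wrt $(X,S)$ satisfies $\head s\in S$.
\end{enumerate}
For $\mathcal T^{\sB}$, replace $(S,X)$ in I by $(X,X)$, and $(\Pi,<)$ by
$\mathcal E_X(\Pi,<)$. For $\mathcal T^{\sD}$, derived literals are tagged
with the rules producing them, and II requires the occurrence of $\head s$
tagged with $s$; tags are ignored for all other purposes. Each operator maps
inconsistent sets to $\Lit$. Finally,
$\mathcal C^\sigma(X)=\bigcup_{i\geq0}(\mathcal T^\sigma)^i(\emptyset)$.
\end{definition}

Our replacement for these operators is the following.

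\begin{definition}\label{def:K}
Let $S\subseteq\Lit$. A rule $r$ is \emph{blocked} at $S$ if it is not active
wrt $(X,S)$. It is \emph{applicable} or \emph{excused} at $S$ according to
this table:
\begin{center}
\begin{tabular}{c|l|l}
$\sigma$ & applicable at $S$ & excused at $S$\\\hline
$\sD$ & $r$ is active wrt $(S,X)$ & never\\
$\sW$ & $r$ is active wrt $(S,X)$ & $\head r\in S$\\
$\sB$ & $r$ is active wrt $(X,X)$ & $r$ is filtered
\end{tabular}
\end{center}
A rule is \emph{decided} at $S$ if it is applicable, blocked or excused at
$S$. A rule $r$ is \emph{free} at $S$ if every $s>r$ is decided at $S$. We put
\[
\Phi^\sigma(S)=\{\head r\mid r\in\Pi\text{ is applicable and free at }S\}
\]
and let $K^\sigma$ be the least fixpoint of $\Phi^\sigma$.
\end{definition}

We omit $\sigma$ when it is fixed. Four facts can be read off the definition.
\begin{enumerate}
\item[(F1)] All five properties persist when $S$ grows. In particular, $\Phi$
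is monotone and $K$ exists.
\item[(F2)] If $r$ is free at $S$, then every $s>r$ is decided and free at
$S$, since $<$ is transitive.
\item[(F3)] For $S\subseteq X$, rules applicable at $S$ lie in $\Gamma$, and
rules blocked at $S$ lie outside $\Gamma$. For $S=X$ both converses hold, so
every rule is decided and free at $X$.
\item[(F4)] For $\sigma=\sB$, a rule with its head in $X$ is decided at every
$S$: it is generating, or its positive body is not contained in $X$, or it is
filtered.
\end{enumerate}

Here is an example taken from \citep{sw03}, with $X=\{a,b\}$:
\[
r_1:\ a\leftarrow\naf b\qquad r_2:\ b\leftarrow\qquad r_3:\ a\leftarrow
\qquad\qquad r_2<r_1 .
\]
At $\{a\}$, rule $r_1$ is neither applicable nor blocked. Under $\sD$ it
therefore holds up $r_2$, and $K^{\sD}=\{a\}$. Under $\sW$ it is excused at
$\{a\}$, and $K^{\sW}=X$. If the order is extended to $r_3<r_2<r_1$, then
$K^{\sW}=\emptyset$, whereas $K^{\sB}=X$ because $r_1$ is filtered.

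\paragraph{Formal elaboration.}
The three least fixpoints are easy to compare.

\begin{theorem}\label{thm:basic}
Let $X$ be a consistent set of literals.
\begin{enumerate}
\item If $K^{\sD}=X$ or $K^{\sW}=X$, then $X$ is an answer set of $\Pi$.
\item If $X$ is an answer set of $\Pi$, then
$K^{\sD}\subseteq K^{\sW}\subseteq K^{\sB}\subseteq X$.
\end{enumerate}
\end{theorem}

The operators $\Phi$ and $\mathcal T$ differ. Given two facts, one ranked
above the other, $\Phi$ derives both at once, while $\mathcal T$ needs two
steps. Their limits, however, agree up to the treatment of inconsistency.

\begin{theorem}\label{thm:op}
Under the standing assumptions, $\mathcal C^\sigma(X)=K^\sigma$ if $K^\sigma$
is consistent, and $\mathcal C^\sigma(X)=\Lit$ otherwise.
\end{theorem}

\section{Other characterizations}\label{sec:other}

\paragraph{Characterizing order preservation.}
An enumeration $\langle r_1,\dots,r_n\rangle$ of a subset of $\Pi$ is
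\emph{compatible} if $r_i<r_j$ implies $j<i$. For $1\leq i\leq n+1$ we write
\[
S_i=\{\head{r_j}\mid j<i,\ r_j\in\Gamma\}.
\]
The next definition collects Definitions~5, 8 and~15 of \citep{sw03}. The case
$\sD$ goes back to \citep{dst00a}.

\begin{definition}\label{def:pres}
An answer set $X$ is \emph{$<^\sigma$-preserving} if $\Gamma$ has a compatible
enumeration such that, for all $i$:
\begin{enumerate}
\item for $\sD$, $\pbody{r_i}\subseteq S_i$; for $\sW$,
$\pbody{r_i}\subseteq S_i$ or $\head{r_i}\in S_i$; for $\sB$, nothing is
required;
\item every $s>r_i$ outside $\Gamma$ satisfies $\pbody s\not\subseteq X$, or
$\nbody s\cap S_i\neq\emptyset$, or (for $\sW$ only) $\head s\in S_i$, or (for
$\sB$ only) $\head s\in X$.
\end{enumerate}
\end{definition}

Call an enumeration \emph{admissible} if it is compatible and each $r_i$ is
decided and free at $S_i$. It turns out not to matter which non-generating
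rules are listed.

\begin{theorem}\label{thm:enum}
Let $X$ be an answer set of $\Pi$ and let $\Gamma\subseteq\Delta\subseteq\Pi$.
Then $K^\sigma=X$ iff $\Delta$ has an admissible enumeration.
\end{theorem}

The choice $\Delta=\Gamma$ gives order preservation.

\begin{corollary}\label{cor:pres}
Under the standing assumptions, $K^\sigma=X$ iff $X$ is a
$<^\sigma$-preserving answer set of $\Pi$.
\end{corollary}

\paragraph{Characterizing $\sB$-preference.}
The choice $\Delta=\Pi$ gives the construction of \citet{be99}.

\begin{definition}\label{def:be}
Let $X$ be an answer set of $\Pi$ and let $\ll$ be a total order extending
$<$. Delete the rules with $\pbody r\not\subseteq X$ and remove the positive
bodies of the others. Among rules that have become equal, keep the
highest.\footnote{Definition~11 of \citep{sw03} takes this maximum over all of
$\Pi$, deleted rules included. We follow Brewka and Eiter, as presented in
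\citep[Definition~5]{eflp03}. The literal reading cannot be intended. Take
$a\leftarrow c,\naf b$ above $b\leftarrow\naf a$ above $a\leftarrow\naf b$.
Then $\{b\}$ is $<^{\sD}$-preserving, but the last rule would inherit the rank
of the first, and the scan would return $\{a\}$.}
Delete the filtered rules. Now \emph{scan} what is left in descending order,
starting from the empty set, and add the head of each rule whose negative body
is disjoint from the current set. We call $X$ \emph{$\sB$-preferred} if the
scan returns $X$ for some $\ll$.
\end{definition}

The original definition replaces an inconsistent result by $\Lit$. This makes
no difference, since $X$ is consistent.

\begin{corollary}\label{cor:be}
An answer set $X$ of $\Pi$ is $\sB$-preferred iff $K^{\sB}=X$.
\end{corollary}

\paragraph{Implementation through compilation.}
The translations use \emph{control atoms} $\ap(r)$, $\bl(r)$, $\ok(r)$,
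$\rdy(r,s)$ and \emph{preference atoms} $r\prec s$, none of which belongs to
$\Lit$. The translation for $\sB$ also uses a disjoint copy
$\{L'\mid L\in\Lit\}$ of the language.

\begin{definition}\label{def:trans}
Let $\Pi=\{r_1,\dots,r_k\}$. Below, $r,s,t$ range over $\Pi$, and
$L\in\pbody r$, $N\in\nbody r$, $J\in\nbody s$. The program
$\mathbb T^\sigma(\Pi,<)$ has the facts $r\prec s$ for $r<s$, the rules
\[
\begin{array}{l@{\qquad}l}
\ok(r)\leftarrow\rdy(r,r_1),\dots,\rdy(r,r_k) &
\rdy(r,s)\leftarrow\naf(r\prec s)\\
\rdy(r,s)\leftarrow r\prec s,\ \ap(s) &
\rdy(r,s)\leftarrow r\prec s,\ \bl(s)\\
r\prec t\leftarrow r\prec s,\ s\prec t &
\neg(s\prec r)\leftarrow r\prec s
\end{array}
\]
and the rules in the appropriate column:
\[
\begin{array}{l@{\qquad}l}
\sD\text{ and }\sW & \sB\\\hline
\head r\leftarrow\ap(r) & \head r'\leftarrow\ap(r)\\
\ap(r)\leftarrow\ok(r),\body r &
\ap(r)\leftarrow\ok(r),\body r,\naf\nbody r'\\
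\bl(r)\leftarrow\ok(r),\naf L & \bl(r)\leftarrow\ok(r),\naf L,\naf L'\\
\bl(r)\leftarrow\ok(r),N & \bl(r)\leftarrow\ok(r),N,N'\\
\rdy(r,s)\leftarrow r\prec s,\ \head s\quad(\sW\text{ only}) &
\rdy(r,s)\leftarrow\head s,J
\end{array}
\]
Here $\naf\nbody r'$ lists $\naf N'$ for all $N\in\nbody r$. In addition,
$\mathbb T^{\sB}(\Pi,<)$ contains $\Pi$ and the constraints
$\leftarrow\naf\ok(r)$, which discard the answer sets lacking some $\ok(r)$.
\end{definition}

The translations for $\sD$ and $\sW$ are those printed in \citep{sw03}. For
$\sB$, that paper refers to \citep{dst00b}; see also
\citep[Section~5]{dst03}. We have restated their construction from memory,
without collating it with the printed text, and our claims about
$\mathbb T^{\sB}$ refer to the program displayed here.

\begin{theorem}\label{thm:trans}
Under the standing assumptions, $K^\sigma=X$ iff $X=Y\cap\Lit$ for some answer
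set $Y$ of $\mathbb T^\sigma(\Pi,<)$.
\end{theorem}

\paragraph{Relationships.}
Together, these statements give the result of Schaub and Wang.

\begin{theorem}\label{thm:main}
Let $(\Pi,<)$ be a finite ordered program, $\sigma\in\{\sD,\sW,\sB\}$, and $X$
a consistent set of literals. For $\sigma=\sB$, let $X$ be an answer set of
$\Pi$. The following are equivalent:
\begin{enumerate}
\item $\mathcal C^\sigma(X)=X$;
\item $X$ is a $<^\sigma$-preserving answer set of $\Pi$;
\item $X=Y\cap\Lit$ for some answer set $Y$ of the program
$\mathbb T^\sigma(\Pi,<)$ of Definition~\ref{def:trans};
\item (for $\sigma=\sB$) $X$ is $\sB$-preferred in the sense of
Definition~\ref{def:be}.
\end{enumerate}
Let $\AS_\sigma(\Pi,<)$ be the collection of all such $X$ that satisfy these
conditions, and $\AS(\Pi)$ that of all answer sets of $\Pi$. Then
\[
\AS_{\sD}(\Pi,<)\subseteq\AS_{\sW}(\Pi,<)\subseteq\AS_{\sB}(\Pi,<)
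\subseteq\AS(\Pi).
\]
\end{theorem}

\section{Discussion and related work}\label{sec:disc}

Theorem~\ref{thm:main} is due to \citet{sw01,sw03}. Within it, the correctness
of the translations for $\sD$ and $\sB$ is due to
\citet{dst00a,dst00b,dst03}. These papers together contain the only earlier
proof of the whole statement that we know of.

In \citep{sw03}, fixpoints are obtained from enumerations by cutting an
enumeration into blocks, moving rules between blocks, and identifying the
blocks with the stages of $\mathcal T$. This is done once for $\sD$ and once
for $\sW$. The translation for $\sW$ is verified by passing between
enumerations of the program and of its translation, and the one for $\sD$ is
covered by citation. For $\sB$, the argument uses an auxiliary operator,
proceeds from total to partial orders and then to rules with prerequisites,
and quotes a criterion of \citet{be99}. Our proof needs none of these steps.
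Theorems~\ref{thm:op} and~\ref{thm:trans} each use one maximal counterexample
and one explicit closed set, and Theorem~\ref{thm:enum} uses one greedy
listing.

Several ingredients have precedents. Enumerations that include non-generating
rules occur in \citep{dst03} and in the proofs of \citep{sw03}. The latter
also write down an explicit answer set of the translation, of which our set
$Y^*$ below is a variant. \citet{ksl03} describe all three strategies
uniformly by height functions on colored dependency graphs, which are close in
spirit to admissible enumerations. For $\sB$, \citet{be99} construct a
witnessing total order by a greedy graph algorithm, and (F4) reflects their
division into generating, dead and zombie rules. Both are discussed by
\citet{eflp03}, who also observe that duplicate rules do not affect the scan.
What we add is the operator $\Phi$ and the reduction of every characterization
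to its least fixpoint.

\section{Conclusion}\label{sec:concl}

For finite programs with static preferences, all the characterizations in
Theorem~\ref{thm:main} express the equation $K^\sigma=X$. The strategies
differ only in when a rule is applicable and when it is excused. The hierarchy
is the chain $K^{\sD}\subseteq K^{\sW}\subseteq K^{\sB}\subseteq X$, which
holds for every answer set $X$. We have not considered preferences that are
derived within the program.

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:basic}]
For every $S$ we have
\[
\Phi^{\sD}(S)\subseteq\Phi^{\sW}(S)\subseteq
\{\head r\mid r\text{ is active wrt }(S,X)\}.
\]
Passing to least fixpoints gives
$K^{\sD}\subseteq K^{\sW}\subseteq\Cl(\Pi^X)$.

1. If $K=X$, then $X=\Phi(X)=\head\Gamma$ by (F3). So $X$ is closed under
$\Pi^X$, and $\Cl(\Pi^X)\subseteq X=K\subseteq\Cl(\Pi^X)$.

2. We have $K^{\sB}=\Phi^{\sB}(K^{\sB})\subseteq\head\Gamma=X$. At $K^{\sB}$,
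therefore, a $\sW$-applicable rule is $\sB$-applicable by (F3), and a
$\sW$-excused rule is $\sB$-decided by (F4). Hence
$\Phi^{\sW}(K^{\sB})\subseteq\Phi^{\sB}(K^{\sB})=K^{\sB}$, which gives
$K^{\sW}\subseteq K^{\sB}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:op}]
Say that $R\subseteq\Pi$ \emph{covers} $s$ if $s\in R$ (for $\sD$), or if
$\head s\in\head R$ (for $\sW$ and $\sB$). Let $A(R)$ be the set of rules $r$
applicable at $\head R$ such that every $s>r$ is blocked or excused at
$\head R$, or is covered by $R$. These are exactly the rules that satisfy I
and II on the output of $R$. (For $\sB$, the passage to $\mathcal E_X(\Pi,<)$
removes the excused rules from II, and removes no rule satisfying I.) So
$(\mathcal T^\sigma)^i(\emptyset)=\head{A^i(\emptyset)}$ up to and including
the first inconsistent iterate, if there is one; the next iterate is then
$\Lit$. Since $A$ is monotone and $\Pi$ is finite, the sets $A^i(\emptyset)$
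increase and reach the least fixpoint $R$ of $A$. It suffices to show that
$S=\head R$ equals $K$.

\emph{$K\subseteq S$.} Suppose that some rule outside $R$ is applicable and
free at $S$, and let $r$ be a $<$-maximal such rule. By (F2), every $s>r$ is
decided and free at $S$. If $s$ is applicable, then $s\in R$ by maximality;
otherwise it is blocked or excused. Thus $r\in A(R)=R$, a contradiction. Hence
$\Phi(S)\subseteq S$, and $K\subseteq S$.

\emph{$S\subseteq K$.} Let $Q$ be the set of rules applicable and free at $K$,
so that $\head Q=K$. A rule covered by $Q$ is decided at $K$: for $\sD$ it is
applicable, for $\sW$ it is excused, and for $\sB$ its head is in
$K\subseteq X$, so (F4) applies. Hence $A(Q)\subseteq Q$. This gives
$R\subseteq Q$ and $S\subseteq K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:enum}]
\emph{If part.} By Theorem~\ref{thm:basic}, $K\subseteq X$. Since
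$S_1=\emptyset$ and $S_{n+1}=X$, it suffices to show that $S_i\subseteq K$ and
$r_i\in\Gamma$ imply $\head{r_i}\in K$. By (F1), $r_i$ is decided and free at
$K$, and by (F3) it is not blocked there. If it is applicable, then
$\head{r_i}\in\Phi(K)=K$. Otherwise it is excused. For a generating rule this
means that $\sigma=\sW$ and $\head{r_i}\in K$.

\emph{Only-if part.} We build a list, writing $S\subseteq X$ for the set of
heads of the generating rules listed so far. As long as some unlisted rule of
$\Delta$ is decided and free at $S$, append a $<$-maximal such rule. By (F2),
all rules of $\Delta$ above it are already listed, so the list stays
admissible. When the process stops, every rule that is applicable and free at
$S$ is listed, because it lies in $\Gamma\subseteq\Delta$ by (F3). Thus
$\Phi(S)\subseteq S$, and $X=K\subseteq S\subseteq X$. By (F3), all rules are
now decided and free, so all of $\Delta$ has been listed.
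\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pres}]
By Theorem~\ref{thm:basic}(1), we may assume that $X$ is an answer set.
Consider a compatible enumeration of $\Gamma$, and note that $S_i\subseteq X$.
By (F3), Condition~1 of Definition~\ref{def:pres} says that $r_i$ is decided
at $S_i$. By (F3) and (F4), Condition~2 says that every $s>r_i$ outside
$\Gamma$ is decided at $S_i$. A rule $s>r_i$ inside $\Gamma$ is some $r_j$
with $j<i$, and so is decided at $S_i$ by Condition~1 for $j$ and (F1). Hence
the two conditions hold for all $i$ iff the enumeration is admissible. Apply
Theorem~\ref{thm:enum} with $\Delta=\Gamma$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:be}]
The total orders extending $<$, read in descending order, are the compatible
enumerations $\langle r_1,\dots,r_n\rangle$ of $\Pi$. By (F1), such an
enumeration is admissible iff each $r_i$ is decided at $S_i$.

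Keeping duplicates does not alter the scan: either the first copy of a rule
has added the head, or its negative body meets the current set from then on.
So we may let the scan visit all of $r_1,\dots,r_n$ and add $\head{r_i}$
exactly when $r_i$ is neither blocked nor excused at the current set. Suppose
that it reaches $r_i$ with current set $S_i$, as it does for $i=1$.
\begin{itemize}
\item If $r_i\in\Gamma$, then $r_i$ is decided, but neither blocked nor
excused. The scan moves to $S_{i+1}$.
\item If $r_i\notin\Gamma$ is decided at $S_i$, then it is blocked or excused.
The scan stays at $S_i=S_{i+1}$.
\item If $r_i$ is undecided at $S_i$, the scan adds $\head{r_i}$, which lies
outside $X$ by (F4).
\end{itemize}
As $S_{n+1}=X$, the scan returns $X$ iff the enumeration is admissible. Apply
Theorem~\ref{thm:enum} with $\Delta=\Pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trans}]
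Let $P$ be $\mathbb T^\sigma(\Pi,<)$ without its constraints, and put
\[
O=\{r\prec s,\ \neg(s\prec r)\mid r<s\},\qquad
P_0=P^{X\cup O},\qquad M=\Cl(P_0).
\]
For a set $Y$ of literals of the extended language, let $[Y]=Y\cap\Lit$ for
$\sD$ and $\sW$, and $[Y]=\{L\mid L'\in Y\}$ for $\sB$. Call $Y$
\emph{regular} if its preference literals are exactly those in $O$ and, for
$\sB$, also $[Y]\subseteq X=Y\cap\Lit$.

\emph{The only candidate is $M$.} If $Z\cap\Lit=X$, then $\Cl(P^Z)$ is
regular. Indeed, the rules for $\prec$ yield exactly $O$. For $\sB$, literals
of $\Lit$ are derived only by $\Pi^X$, which yields $X$. Hence $\ap(r)$ is
derivable only for $r\in\Gamma$, and $L'$ only for $L\in X$. In particular,
$M$ is regular, and so is any answer set $Y$ of $P$ with $Y\cap\Lit=X$.

Every regular $Y$ with $Y\cap\Lit=X$ has $P^Y=P_0$, because each $\naf L'$ in
a body is accompanied by $\naf L$. So an answer set $Y$ of $P$ with
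$Y\cap\Lit=X$ equals $M$. Conversely, let $M\cap\Lit=X$. Then $P^M=P_0$.
Moreover, $M$ is consistent, since $X$, $[M]$ and $O$ are, and no negated
control atom is derived. So $M$ is an answer set of $P$.

\emph{Computing $M$.} By inspection of Definition~\ref{def:trans}, a regular
$Y$ is closed under $P_0$ iff the following hold for all rules $r,s$:
\begin{enumerate}
\item[(a)] if $\ap(r)\in Y$, then $\head r\in[Y]$;
\item[(b)] if $\ok(r)\in Y$, then $\ap(r)\in Y$ when $r$ is applicable at
$[Y]$, and $\bl(r)\in Y$ when $r$ is blocked at $[Y]$;
\item[(c)] $\rdy(r,s)\in Y$ if $r\not<s$, or $\ap(s)\in Y$, or $\bl(s)\in Y$,
or $s$ is excused at $[Y]$;
\item[(d)] $\ok(r)\in Y$ if $\rdy(r,t)\in Y$ for all $t\in\Pi$.
\end{enumerate}
We claim that
\begin{equation}\label{eq:M}
[M]=K,\qquad\text{and}\qquad \ok(r)\in M\ \text{ iff }\ r\text{ is free at }K.
\end{equation}
Suppose that some rule $r$ is free at $[M]$ but $\ok(r)\notin M$, and choose
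$r$ to be $<$-maximal. By (F2), every $s>r$ is decided at $[M]$ and has
$\ok(s)\in M$. Then (b) and (c) give $\rdy(r,t)\in M$ for all $t$, which
contradicts (d). So $\ok(r)\in M$ whenever $r$ is free at $[M]$. Now (b) and
(a) give $\Phi([M])\subseteq[M]$, and hence $K\subseteq[M]$.

For the other direction, let $Y^*$ be the regular set with $[Y^*]=K$ whose
control literals are
\[
\begin{array}{ll@{\qquad}ll}
\ok(r) & \text{for $r$ free at $K$,} &
\ap(r) & \text{for $r$ applicable and free at $K$,}\\
\bl(r) & \text{for $r$ blocked at $K$,} &
\rdy(r,s) & \text{for $r\not<s$ or $s$ decided at $K$.}
\end{array}
\]
For $\sB$, this set exists because $K\subseteq X$. It satisfies (a) because
$\Phi(K)=K$, and (b)--(d) by Definition~\ref{def:K}. Thus $M\subseteq Y^*$,
which completes the proof of~\eqref{eq:M}.

\emph{Conclusion.} For $\sD$ and $\sW$, the required answer set exists iff
$M\cap\Lit=X$, and by~\eqref{eq:M} this means $K=X$. For $\sB$, we always have
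$M\cap\Lit=X$, so it exists iff $M$ satisfies the constraints.
By~\eqref{eq:M}, this means that all rules are free at $K$. If they are, then
$K=\Phi(K)=\head\Gamma=X$. If $K=X$, they are free by (F3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Conditions 1--4 are each equivalent to $K^\sigma=X$, by
Theorem~\ref{thm:op} (as $X$ is consistent), Corollary~\ref{cor:pres},
Theorem~\ref{thm:trans} and Corollary~\ref{cor:be}, respectively. Every member
of $\AS_\sigma(\Pi,<)$ is an answer set by Condition~2, so the inclusions
follow from Theorem~\ref{thm:basic}(2).
\end{proof}

\end{document}
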